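# Polynomial Minimum Information Copulas Are Either Independent or Hypertranscendental

Claude

*Autonomous unpublished manuscript*

Risk models often couple uncertain quantities through minimum information copulas. The density of such a copula is the exponential of a combination of basis functions, divided by two normalizing functions that are computed by iteration. This article shows that polynomial basis functions never give these functions a closed form, except under independence. Precisely, neither normalizing function satisfies any algebraic differential equation, of any order. The result holds for every degree and every choice of multipliers that produces dependence, and so includes the copula with a prescribed nonzero rank correlation. We then show that a different basis removes the obstruction. We construct continuous piecewise linear bases whose copulas uniformly approximate all conditional copulas of any continuous, strictly positive copula density. Their normalizing functions are given piecewise, up to finitely many constants, by two integrations and one inversion.

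**KEY WORDS:** Closed form; copula; differential transcendence; information; vine

## 1. INTRODUCTION

An analyst who knows a few expected values of two dependent quantities may complete the specification by choosing the copula closest to independence. Meeuwissen and Bedford<sup>(1)</sup> developed this idea for rank correlation, and vines<sup>(2)</sup> carry it into higher dimensions. Bedford, Daneshkhah, and Wilson<sup>(3)</sup> showed that one finite parameter family of minimum information copulas can approximate all the conditional copulas of a continuous positive density. They fitted their financial models with polynomial basis functions.

Those authors point out that they lack a closed form for their family, because two normalizing functions must be found by iterative scaling. The same difficulty is met elsewhere. The rank correlation copula is the limit of a Mallows model for random permutations, and Mukherjee<sup>(4)</sup> remarks that its analytic solution "seems intractable." Chen and Sei<sup>(5)</sup> and Sei and Yano<sup>(6)</sup> design inference methods that avoid the normalizing functions, while Kojadinovic and Martini<sup>(7)</sup> work with checkerboard approximations.

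There has been reason to hope for a formula, since neighboring problems have one. Constraining the correlation of normal scores gives the Gaussian copula.<sup>(5)</sup> Constraining Kendall's tau gives the Frank copula.<sup>(8,9)</sup> Prescribing the diagonal section also has an explicit solution.<sup>(10)</sup> To our knowledge, no earlier work rules out a closed form for any polynomial constraint, even rank correlation.

The main objective of this article is to rule it out for all of them. We prove that the normalizing functions of every polynomial minimum information copula, other than independence, satisfy no algebraic differential equation. They therefore cannot be assembled from elementary functions, normal or Student quantiles, or hypergeometric, elliptic, or Painlevé functions, even if indefinite integrals and inverse functions are allowed. Our second objective is to show that the approximation theorem of Ref. 3 does not depend on paying this price. We give piecewise linear bases for which it still holds and for which the scaling equations can be integrated.

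The model for results of the first kind is Hölder's theorem on the gamma function.<sup>(11)</sup> Its proof and its modern extensions<sup>(12)</sup> start from a difference equation, which we do not have. We borrow instead an idea from Écalle's theory of resurgence:<sup>(13)</sup> the exponentially small corrections to a solution of a differential equation, suitably organized, solve the linearized equation. Our contours follow the treatment of saddle point integrals by Pham.<sup>(14)</sup> We prove what we need from these two sources directly.

## 2. MINIMUM INFORMATION COPULAS AND CLOSED FORMS

Let $h_1,\dots,h_k$ be continuous real functions on $[0,1]^2$, and put $P=\sum_l\lambda_lh_l$ with real multipliers $\lambda_l$. There is a unique copula density of the form

$$c_P(u,v)=\frac{e^{P(u,v)}}{\psi(u)\varphi(v)} \tag{1}$$

with $\psi,\varphi$ continuous and positive. It has the least information, relative to independence, among copulas with the same expectations of the $h_l$.<sup>(15,16)</sup> By a *minimum information copula* we always mean a density of this form. We call it *polynomial* when $P$ is a polynomial. It is the independence copula exactly when $P(u,v)=a(u)+b(v)$.

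The *normalizing functions* $\psi,\varphi$ are the reciprocals of the functions $d^{(1)},d^{(2)}$ in Ref. 3. Uniformity of the marginals says that

$$\psi(u)=\int_0^1\frac{e^{P(u,v)}}{\varphi(v)}\,dv,\qquad \varphi(v)=\int_0^1\frac{e^{P(u,v)}}{\psi(u)}\,du. \tag{2}$$

In a regular vine, an edge with conditioned set $\{i,j\}$ and conditioning set $D$ carries a copula density $c$, which may depend on $x_D$. With $U=F(x_i\mid x_D)$ and $V=F(x_j\mid x_D)$,

$$F(x_i\mid x_j,x_D)=\int_0^Uc(s,V)\,ds. \tag{3}$$

When $D$ is not empty, $U$ and $V$ come from the previous tree by the same formula. With uniform marginals, the joint density is the product of the factors $c(U,V)$ over all edges.<sup>(2,3)</sup>

To exclude closed forms we need a generous class that contains them.

**DEFINITION 1.** *An analytic function $y$ on an open interval is **differentially algebraic** (DA) if $Q(u,y,y',\dots,y^{(r)})=0$ for some $r$ and some nonzero polynomial $Q$ with complex coefficients. Otherwise it is **hypertranscendental**.*

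By the identity theorem, passing to a subinterval does not affect this property. We use two classical facts.<sup>(17,18)</sup>

1. In a differential field containing $\mathbb C(u)$, the DA elements form a differential subfield. An element that satisfies a nontrivial algebraic differential equation with DA coefficients is DA.
2. Compositions, local inverses, and indefinite integrals of DA functions are DA.

For example, the Gaussian, Student, Clayton, Gumbel, and Frank copula densities are all DA in each variable. The definition allows arbitrary constants in a formula, however hard they are to compute.

## 3. POLYNOMIAL BASES

When $P$ is a polynomial, Equation (2) extends $\psi$ and $\varphi$ to entire functions. They are positive on the real line, but they must vanish elsewhere.

**LEMMA 1.** *If $P$ is a real polynomial not of the form $a(u)+b(v)$, then $\psi$ and $\varphi$ each have infinitely many complex zeros.*

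*Proof.* See Appendix A. □

Each zero of $\varphi$ is a pole of the integrand that defines $\psi$. Moving the contour across it produces a residue, which is an exponential in $u$ times a polynomial. We show that a differential equation for $\psi$ would leave room for only finitely many of these residues. Positivity on the real interval prevents them from canceling.

**THEOREM 1.** *Let $P$ be a real polynomial not of the form $a(u)+b(v)$. Then $\psi$ and $\varphi$ are hypertranscendental. For every $v\in[0,1]$, so are the density $u\mapsto c_P(u,v)$, its distribution function, and its quantile function. The same holds with $u$ and $v$ exchanged.*

*Proof.* See Appendix A. □

### 3.1. Consequences for Vines

Sampling from a vine requires the conditional distributions in Equation (3). These are compositions of several functions, so one might hope that the normalizing functions cancel. This can happen only at exceptional conditioning values.

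**COROLLARY 1.** *Consider a regular vine with uniform marginals whose conditional copulas are all polynomial minimum information copulas. Their multipliers may depend on the conditioning values. Fix an edge $\{i,j\}\mid D$ and a value $x_D$ at which its copula is not independence. Then $x_i\mapsto F(x_i\mid x_j,x_D)$ is hypertranscendental for all but finitely many $x_j$.*

*Proof.* See Appendix A. □

### 3.2. Examples

Taking $P=\lambda uv$ with $\lambda\ne0$ gives the rank correlation copula of Ref. 1 and the limiting Mallows density of Ref. 4. Theorem 1 thus confirms Mukherjee's remark in a precise sense. It also covers every dependent copula built from $uv,u^2v,uv^2,u^2v^2$, the basis used for exchange rates in Ref. 3.

Equation (2) is also the Schrödinger system of entropic optimal transport.<sup>(6)</sup> Take uniform distributions on two bounded intervals, the cost $(x-y)^2$, and any regularization parameter $\epsilon>0$. After affine changes of variable, the potentials are constant multiples of $\ln\psi$ and $\ln\varphi$. Both are therefore hypertranscendental, although the same problem with normal marginals has quadratic potentials.

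## 4. BUILDING COPULAS WITH EXPLICIT NORMALIZING FUNCTIONS

Indicator functions of grid cells give piecewise constant normalizing functions, but the densities are discontinuous. We now give a basis that stays within the continuous setting of Ref. 3.

Fix $N\ge1$ and let $k=N^2$. For $0\le l<k$, define the ramp

$$r_l(u)=\min\{1,\max\{0,ku-l\}\}.$$

Let $l\mapsto l^*$ be the permutation with $(iN+j)^*=jN+i$ for $0\le i,j<N$. The family $\mathcal H_N$ consists of the $k$ functions

$$h_l(u,v)=\min\{r_l(u),r_{l^*}(v)\}. \tag{4}$$

These constraints have an operational meaning. The expectation of $h_l$ is the probability that the two copula variables exceed $(l+t)/k$ and $(l^*+t)/k$, respectively, averaged over $t\in[0,1]$.

Only one basis function varies with $u$ on each interval $[l/k,(l+1)/k]$, and likewise for $v$. This splits Equation (2) into small systems of differential equations.

**THEOREM 2.** *Let $P=\sum_l\lambda_lh_l$ with basis $\mathcal H_N$. Fix $l$ and write $\lambda=\lambda_l$. For $0\le t\le1$, put*

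$$u=(l+t)/k,\qquad v=(l^*+t)/k,\qquad z(t)=c_P(u,v)/k.$$

*Then $z$ is analytic, and there are constants $\kappa_1,\dots,\kappa_4$ such that*

$$(z')^2=G(z):=\lambda z^2\left[\lambda(1+\kappa_1^2z^2)+z(4\ln z+\kappa_2)\right], \tag{5}$$

$$\psi(u)=\frac{\kappa_3}{\sqrt z}\exp\left(\frac{\lambda t}2+\frac{\lambda\kappa_1}2\int_0^tz\right),\qquad \varphi(v)=\frac{\kappa_4}{\sqrt z}\exp\left(\frac{\lambda t}2-\frac{\lambda\kappa_1}2\int_0^tz\right). \tag{6}$$

*In particular, $\psi$ and $\varphi$ are DA on each interval $(l/k,(l+1)/k)$.*

*Proof.* See Appendix B. □

Thus $z$ is either constant or, on each of finitely many intervals, the inverse of an integral $\pm\int dz/\sqrt{G(z)}$ of an elementary function. The normal quantile in the Gaussian copula is defined in the same way.

### 4.1. Example

For $N=1$ the only basis function is $\min(u,v)$, so the constraint prescribes Spearman's footrule. Symmetry gives $\kappa_1=0$. The value $z'(0)=-\lambda z(0)$, which follows from Appendix B, determines $\kappa_2$. We obtain

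$$c_P(u,v)=\sqrt{z(u)z(v)}\,e^{-\lambda|u-v|/2},\qquad (z')^2=\lambda z^2\left[\lambda+4z\ln\frac z{z(0)}\right].$$

Reducing an integral equation with this kernel to a differential equation is a classical device. The arrangement in Equation (4) keeps the device available in a family large enough for general approximation.

### 4.2. Approximating Conditional Copulas

Write $\|\cdot\|$ for the sup norm. For a positive continuous copula density $c$, let $\omega_c(\delta)$ be the largest change in $\ln c$ when each coordinate moves by at most $\delta$.

**THEOREM 3.** *Let $c$ be a continuous bivariate copula density with minimum $a>0$. If $\omega_c(1/N)\le a/36$, then some $P$ in the span of $\mathcal H_N$ satisfies*

$$\|\ln c-\ln c_P\|\le180\,\omega_c(1/N)/a.$$

*Consequently, let $f$ be a continuous, strictly positive copula density on $[0,1]^n$. Then these approximations converge uniformly over all bivariate conditional copulas of $f$ as $N\to\infty$. On any regular vine, the resulting joint densities converge uniformly to $f$.*

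*Proof.* See Appendix B. □

### 4.3. Discussion

Theorem 1 concerns exact representation. It does not say that the normalizing functions are hard to approximate. Nor does it exclude infinite series, definite integrals with a parameter such as Equation (2) itself, or formulas that apply a hypertranscendental function such as $\Gamma$ to the variable.

The polynomial assumption cannot be weakened to analyticity, since $P=\lambda\cos2\pi(u-v)$ has constant normalizing functions.

The construction has costs too. The families $\mathcal H_N$ are not nested, and the densities have kinks. The constants in Theorem 2 will generally have to be computed numerically. As in the uniform approximation theorem of Ref. 3, the multipliers in Theorem 3 are chosen for accuracy in the sup norm and need not reproduce the moments of $c$.

## 5. CONCLUSION

The missing closed form for polynomial minimum information copulas cannot be supplied by any differentially algebraic function. No special choice of degree or multipliers helps, short of removing the dependence. Continuous piecewise linear bases retain uniform approximation and allow the normalizing functions to be written down piecewise. We leave open whether continuously differentiable bases can have both properties.

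## APPENDIX A

In the first two proofs we replace $P$ by $P(u,v)-P(u,0)-P(0,v)+P(0,0)$. This multiplies $\psi$ and $\varphi$ by exponentials of polynomials, which affects neither their zeros nor whether they are DA. We may therefore assume that

$$P\ne0,\qquad P(u,0)=P(0,v)=0.$$

### Proof of Lemma 1

By symmetry it suffices to treat $\varphi$. Let $p(u)v^\nu$ be the leading term of $P$ in $v$. Then $\nu\ge1$, and $p$ is nonconstant because $p(0)=0$. By Equation (2), $\varphi$ has finite order. If it had finitely many zeros, Hadamard's theorem would give $\varphi=Ae^B$ with polynomials $A\neq0$ and $B$.

Put $M(v)=\max_{0\le u\le1}P(u,v)$ and let $v\to+\infty$. Since $\partial_uP=O(v^\nu)$, integration near a maximizer shows that $\varphi e^{-M}$ is at least a positive multiple of $v^{-\nu}$. On the other hand, $P(u,v)-M(v)\to-\infty$ unless $u$ is one of the finitely many maximizers of $p$. Dominated convergence gives $\varphi e^{-M}\to0$.

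These two bounds imply $\operatorname{Re}B-M=O(\ln v)$. This function is semialgebraic, so it is eventually zero or asymptotic to a nonzero multiple of a rational power of $v$. It is therefore bounded. But then $\varphi e^{-M}=|A|e^{\operatorname{Re}B-M}$ does not tend to zero, a contradiction. □

### Proof of Theorem 1

By symmetry and the two facts in Section 2, it is enough to show that $\psi$ is not DA. Suppose that it is.

**Step 1. Removing finitely many poles.** Write

$$P(u,v)=-q(v)u^m+R(u,v),\qquad\deg_uR<m,$$

where $m\ge1$ and $q$ is a nonconstant real polynomial. Let $\Sigma$ be the finite set consisting of the complex critical values of $q$ and the number $s_0=\min_{[0,1]}q$.

Let $g_0$ be the sum of the principal parts of $1/\varphi$ at its poles in $q^{-1}(\Sigma)$. None of these poles is real. Put $g=1/\varphi-g_0$, and let $\Lambda$ be the image under $q$ of the poles of $g$. This set is disjoint from $\Sigma$ and has finitely many points in any bounded region. By Lemma 1 it is infinite.

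We check that $\Psi_0(u)=\int_0^1e^Pg_0\,dv$ is DA, by a standard reduction.<sup>(19)</sup> Consider the rational functions of $v$ over $\mathbb C(u)$ whose finite poles are among those of $g_0$. The operator $\nabla=\partial_v+P_v$ acts on this space. It raises the order of a pole by one, and it raises the degree of a nonzero polynomial by $\nu-1$. Its cokernel is therefore spanned by finitely many simple fractions and monomials.

Hence some nontrivial $\mathbb C(u)$-linear combination of the functions $e^{-P}\partial_u^j(e^Pg_0)$ equals $\nabla\chi$, with $\chi$ in the same space. Integration gives a linear differential equation for $\Psi_0$ with the DA right-hand side $[e^P\chi]_{v=0}^{v=1}$. Thus $\Psi_0$ is DA, and so is

$$\Psi(u)=\psi(u)-\Psi_0(u)=\int_0^1e^{P(u,v)}g(v)\,dv.$$

**Step 2. Rates of decay.** For an entire function $\Phi$ and real $\beta$, set

$$\operatorname{ind}_\beta\Phi=\limsup_{\rho\to\infty}\rho^{-1}\ln\left|\Phi(\rho^{1/m}e^{i\beta/m})\right|.$$

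The indicator of a sum is at most the larger of the two indicators, with equality when they differ.

For real $\theta$, let $\mathcal B_\theta$ be the ring of entire functions each of whose derivatives, including the function itself, has a bound $C\exp(C|u|^{m-1/2})$ on the sector

$$\{\rho^{1/m}e^{i\beta/m}:\rho\ge0,\ |\beta-\theta|\le\pi/2\}.$$

It contains the differential ring $\mathcal E$ generated by polynomials and by exponentials of polynomials of degree less than $m$.

We use the following form of the Ahlfors–Heins theorem (Ref. 20, Chapters 6 and 7). If $H\not\equiv0$ is bounded and holomorphic for $\operatorname{Re}w>0$, there is $\tau\in[0,\infty)$ such that $|H(w)|\le\|H\|e^{-\tau\operatorname{Re}w}$ and

$$\limsup_{\rho\to\infty}\rho^{-1}\ln|H(\rho e^{i\beta})|=-\tau\cos\beta\qquad(|\beta|<\pi/2).$$

For almost every such $\beta$, the upper limit is a limit.

Apply this to $\Phi(u)\exp(-C'w^{1-1/(2m)})$, where $\Phi\in\mathcal B_\theta$, $w=u^me^{-i\theta}$, and $C'$ is large. We obtain a number $\tau_\theta(\Phi)\ge0$, infinite only when $\Phi=0$, with

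$$\operatorname{ind}_\beta\Phi=-\tau_\theta(\Phi)\cos(\beta-\theta)\qquad(|\beta-\theta|<\pi/2). \tag{A.1}$$

The almost everywhere limit makes $\tau_\theta$ additive on products. The pointwise bound and Cauchy's estimate give $\tau_\theta(\Phi')\ge\tau_\theta(\Phi)$. Hence $\mathfrak m_\theta=\{\Phi:\tau_\theta(\Phi)>0\}$ is a prime ideal of $\mathcal B_\theta$, closed under differentiation.

**Step 3. Integrals along rays.** A *chain* over $t\notin\Sigma$ is a formal complex combination $\xi=\sum n_v[v]$ of the points of $q^{-1}(t)$. Chains can be continued along paths in $\mathbb C\setminus\Sigma$, over which $q$ is a covering. Put

$$\Omega_\xi(t,u)=\sum_vn_v\frac{e^{R(u,v)}g(v)}{q'(v)}.$$

Fix a small $\epsilon>0$. For $s\in\Sigma$, let $L_s$ be the finite dimensional space of chains over $s+\epsilon$. Given $\theta\in\mathbb R$, continue $\xi\in L_s$ along $s+\epsilon e^{-i\beta}$ as $\beta$ runs from $0$ to $\theta$, and then along the ray from $s$ with direction $e^{-i\theta}$.

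Call $(\theta,T)$ *admissible* if no segment $(s,s+Te^{-i\theta}]$ with $s\in\Sigma$ meets $\Sigma\cup\Lambda$. For fixed $T>0$ this excludes finitely many $\theta$ modulo $2\pi$. For small $T$ it excludes none. For an admissible pair, define

$$J_\xi^{\theta,T}(u)=\int_s^{s+Te^{-i\theta}}e^{-(t-s)u^m}\Omega_\xi(t,u)\,dt.$$

In the variable $v$, this is a combination of integrals over arcs of finite length on which $g$ is bounded. So $J_\xi^{\theta,T}\in\mathcal B_\theta$. Changing $T$ changes it by an element of $\mathfrak m_\theta$.

Let $\mathcal A$ be the ring of differential polynomials over $\mathcal E$ in symbols $y_\xi$, where $\xi$ runs through bases of the spaces $L_s$. Extend the notation $y_\xi$ linearly in $\xi$. For $Q\in\mathcal A$, write $Q^{\theta,T}$ for the result of substituting $J_\xi^{\theta,T}$ for each $y_\xi$.

**LEMMA A.1.** *There is a prime differential ideal $\mathcal I\subset\mathcal A$, with $\mathcal I\cap\mathcal E=\{0\}$, such that for every admissible pair*

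$$\tau_\theta(Q^{\theta,T})\ge T\ \text{ if }Q\in\mathcal I,\qquad\tau_\theta(Q^{\theta,T})=0\ \text{ if }Q\notin\mathcal I.$$

*Proof.* Suppose $\tau=\tau_\theta(Q^{\theta,T})<T$. Choose $0<\eta\le\pi/8$ so that $\tau<T\cos2\eta$ and $(\theta',T)$ is admissible whenever $|\theta'-\theta|\le\eta$.

By Cauchy's theorem, $J_\xi^{\theta',T}-J_\xi^{\theta,T}$ is an integral over an arc of $|t-s|=T$. For $|\beta-\theta|\le\eta$, this difference and all its derivatives have indicator at most $-T\cos2\eta$. The integrals themselves, their derivatives, and the coefficients of $Q$ have indicator at most zero. Therefore

$$\operatorname{ind}_\beta(Q^{\theta',T}-Q^{\theta,T})\le-T\cos2\eta<\operatorname{ind}_\beta Q^{\theta,T}.$$

So the two substitutions have equal indicators. Writing $\tau'=\tau_{\theta'}(Q^{\theta',T})$, Equation (A.1) gives

$$\tau\cos(\beta-\theta)=\tau'\cos(\beta-\theta')$$

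on an interval of $\beta$. For $\theta'\ne\theta$ this forces $\tau=\tau'=0$.

Thus $\tau_\theta(Q^{\theta,T})$ is zero or at least $T$. Whether it is zero does not depend on $T$. For small $T$ we may take $\eta=\pi/8$ above, so vanishing at one $\theta$ propagates to every $\theta$. The preimage $\mathcal I$ of $\mathfrak m_\theta$ is therefore the same prime differential ideal for all admissible pairs.

Finally, choose a $\theta$ that is admissible for all $T$. An element of $\mathcal I\cap\mathcal E$ then has $\tau_\theta=\infty$, so it is zero. □

**Step 4. Crossing a singular direction.** Fix any real $\theta$. Continue $\xi\in L_s$ along its ray, passing to the right of each point of $\Sigma$. We attach an object to each $t\in\Sigma\cup\Lambda$ on this ray beyond $s$.

- For $t\in\Sigma$, let $\operatorname{var}_t\xi\in L_t$ be the chain whose continuation for the angle $\theta$, just beyond $t$, equals $\xi$ passed to the right of $t$ minus $\xi$ passed to the left of $t$. Earlier points are passed on the right in both terms.
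- For $t\in\Lambda$, let
$$\operatorname{res}_t\xi=2\pi i\operatorname*{Res}_{t'=t}\,e^{-(t'-t)u^m}\Omega_\xi(t',u)\in\mathcal E.$$

Take $T$ such that no point $s+Te^{-i\theta}$ with $s\in\Sigma$ lies in $\Sigma\cup\Lambda$. For small $\eta>0$, the pairs $(\theta\pm\eta,2T)$ are admissible and $2\cos\eta>1$. Denote the corresponding substitutions by superscripts $\pm$. We claim that

$$J_\xi^+=J_\xi^-+\sum_{t\in\Sigma}e^{-(t-s)u^m}J^-_{\operatorname{var}_t\xi}+\sum_{t\in\Lambda}e^{-(t-s)u^m}\operatorname{res}_t\xi+\text{remainder}. \tag{A.2}$$

The sums run over the ray with $0<|t-s|<T$. The remainder and all its derivatives have $\operatorname{ind}_\theta\le-T$.

To see this, take the triangle with apex $s$, sides in the directions $e^{-i(\theta\pm\eta)}$, and base on the line $\operatorname{Re}((t'-s)e^{i\theta})=T$. For small $\eta$, its points in $\Sigma\cup\Lambda$ all lie on its axis. From each interior point $t\in\Sigma$, cut a slit to the base in the left-hand direction $e^{-i(\theta-\eta)}$.

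The chain $\xi$ is single valued on the slit triangle. Its value on the right bank of the slit from $t$, minus its value on the left bank, is $\operatorname{var}_t\xi$. The residue theorem now gives Equation (A.2). The remainder consists of integrals along or beyond the base, which gives the stated bound.

We next express this identity algebraically. Let $\mathcal A[x]$ consist of the finite sums $\Phi=\sum_ax^aQ_a$, with real $a\ge0$ and $Q_a\in\mathcal A$. Set

$$(x^a)'=-ame^{-i\theta}u^{m-1}x^a,$$

and extend the substitutions $\pm$ by $x^a\mapsto\exp(-ae^{-i\theta}u^m)$. Let $\mathcal J$ be the ideal of sums with $Q_a\in\mathcal I$ for every $a<T$. For either sign,

$$\Phi\in\mathcal J\iff\operatorname{ind}_\theta\Phi^\pm\le-T. \tag{A.3}$$

Indeed, by Lemma A.1 and Equation (A.1), a term with $Q_a\in\mathcal I$ has indicator at most $-T$. A term with $Q_a\notin\mathcal I$ has indicator exactly $-a$, and these values are distinct.

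Let $\sigma$ be the ring endomorphism that commutes with differentiation, fixes $\mathcal E$ and every $x^a$, and satisfies

$$\sigma y_\xi=y_\xi+\sum_{t\in\Sigma}x^{|t-s|}y_{\operatorname{var}_t\xi}+\sum_{t\in\Lambda}x^{|t-s|}\operatorname{res}_t\xi.$$

Equation (A.2) gives $\operatorname{ind}_\theta(\Phi^+-(\sigma\Phi)^-)\le-T$. By Equation (A.3), $\sigma$ preserves $\mathcal J$.

Work modulo the ideal generated by $x^T$. The map $\sigma-1$ raises exponents of $x$ by at least a fixed positive amount, so it is nilpotent. Thus $\delta=\ln\sigma$ is a finite sum. As the logarithm of a unipotent automorphism, it is a derivation. It commutes with differentiation, vanishes on $\mathcal E$ and on each $x^a$, and preserves $\mathcal J$. It has the form

$$\delta y_\xi=\sum_{t\in\Sigma}x^{|t-s|}y_{\Delta_t\xi}+\sum_{t\in\Lambda}x^{|t-s|}\Delta_t\xi.$$

Here $\Delta_t$ is linear, with values in $L_t$ for $t\in\Sigma$ and in $\mathcal E$ for $t\in\Lambda$. It depends on $\theta$ but not on $T>|t-s|$. These maps are Écalle's alien derivatives in the present setting.

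Since $\sigma=\exp\delta$, each $\operatorname{var}_t\xi$ or $\operatorname{res}_t\xi$ is a linear combination of terms

$$\Delta_t\Delta_{t_j}\cdots\Delta_{t_1}\xi\qquad(j\ge0), \tag{A.4}$$

where $t_1,\dots,t_j\in\Sigma$ lie in order between $s$ and $t$.

**Step 5. A differential equation allows only finitely many residues.** Let $\mathcal K$ be the fraction field of $\mathcal A/\mathcal I$. It is a differential field containing $\mathcal E$. Call $\xi\in L_s$ *tame* if $y_\xi$ is DA in $\mathcal K$. The tame chains form a subspace of $L_s$.

**LEMMA A.2.** *For every $\theta$, the maps $\operatorname{var}_t$ take tame chains to tame chains. There is a finite set $\Lambda_0$, independent of $\theta$, such that $\operatorname{res}_t$ vanishes on all tame chains when $t\in\Lambda\setminus\Lambda_0$.*

*Proof.* Let $\xi\in L_s$ be tame. Choose a nonzero $Q\in\mathbb C[u][Y_0,\dots,Y_r]$, of least total degree in the $Y_j$, such that $Q(y_\xi,\dots,y_\xi^{(r)})\in\mathcal I$. This degree is positive because $\mathcal I\cap\mathcal E=\{0\}$. Let $Q_j\in\mathcal K$ be the value of $\partial Q/\partial Y_j$ at these arguments. The $Q_j$ are DA, and by minimality they are not all zero.

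Apply $\delta$ with $T>|t-s|$, and take the coefficient of $x^{|t-s|}$. Since $\delta$ preserves $\mathcal J$, we obtain in $\mathcal K$

$$\sum_{j=0}^rQ_jD_t^jZ_t=0,\qquad D_t=\frac d{du}-m(t-s)u^{m-1}. \tag{A.5}$$

Here $Z_t=y_{\Delta_t\xi}$ for $t\in\Sigma$, and $Z_t=\Delta_t\xi$ for $t\in\Lambda$.

For $t\in\Sigma$, this is a nontrivial linear differential equation with DA coefficients. Hence $\Delta_t\xi$ is tame.

Suppose next that $Z_{t_0},\dots,Z_{t_r}$ are nonzero for distinct $t_0,\dots,t_r\in\Lambda$, possibly with different angles $\theta$. Exponentials of polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C[u]$. So the functions $e^{-(t_i-s)u^m}Z_{t_i}$ are linearly independent over $\mathbb C$, and their Wronskian is nonzero. Removing the exponential factors shows that $\det(D_{t_i}^jZ_{t_i})$ is a nonzero element of $\mathcal E$. Equation (A.5) then forces every $Q_j$ to vanish, a contradiction.

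Thus at most $r$ points $t\in\Lambda$ have $\Delta_t\xi\ne0$ for some $\theta$. Let $\Lambda_0$ collect these points as $\xi$ runs through bases of the tame subspaces. Both assertions now follow from Expression (A.4). □

**Step 6. Reaching every sheet.** For $t\notin\Sigma$, continue the tame chains from all $s\in\Sigma$ along the rays to $t$. Use every angle $\theta$ that gives the required direction, and pass intermediate points of $\Sigma$ on the right. Let $W_t$ be the span of the results.

**LEMMA A.3.** *Continuation along any path in $\mathbb C\setminus\Sigma$ from $t'$ to $t$ maps $W_{t'}$ onto $W_t$.*

*Proof.* Group the points of $\Sigma$ by the half-lines issuing from $t$. On one such half-line, changing the side of passage one point at a time gives

$$\xi^{\rm right}=\xi^{\rm left}+\sum_{s'}(\operatorname{var}_{s'}\xi)^{\rm left}.$$

The sum is over the points of $\Sigma$ between $s$ and $t$. A superscript denotes continuation to $t$, passing all intermediate points on that side. By Lemma A.2 and induction on the number of intermediate points, the left and right continuations of tame chains from this half-line span the same space.

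Now let $t'$ be close to $t$. The defining path from $s$ to $t'$, followed by the segment to $t$, is homotopic to the left or the right path from $s$ to $t$. For given $t'$, the side can be taken to be the same for all $s$ on one half-line. Hence $W_{t'}$ continues onto $W_t$. Subdividing a path gives the general case. □

Lemma A.2 and linearity also give

$$\operatorname*{Res}_{t'=t}\,e^{-t'u^m}\Omega_\xi(t',u)=0\qquad(t\in\Lambda\setminus\Lambda_0,\ \xi\in W_t). \tag{A.6}$$

**Step 7. A residue that does not vanish.** We may take $\epsilon$ so small that $(s_0,s_0+\epsilon]$ lies in $q([0,1])$ and avoids $\Sigma$, $\Lambda$, $q(0)$, and $q(1)$. Define

$$\xi_0=\sum_{v\in(0,1),\ q(v)=s_0+\epsilon}\operatorname{sgn}q'(v)\,[v]\in L_{s_0}.$$

The substitution $t=q(v)$ gives

$$e^{s_0u^m}\Psi(u)-J_{\xi_0}^{0,\epsilon}(u)=\int_{\{v\in[0,1]:\,q(v)>s_0+\epsilon\}}e^{-(q(v)-s_0)u^m+R(u,v)}g(v)\,dv\in\mathfrak m_0.$$

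The function $e^{s_0u^m}\Psi$ is DA, so $J_{\xi_0}^{0,\epsilon}$ satisfies its equation modulo $\mathfrak m_0$. Hence $\xi_0$ is tame. By Lemma A.3, every continuation of $\xi_0$ to a point $t$ belongs to $W_t$.

Let $v_i(t)$ be the branches of $q^{-1}$ near $s_0+\epsilon$, and let $n_i$ be their coefficients in $\xi_0$. Number them so that $n_1\ne0$. Call $i$ and $j$ equivalent if $P(u,v_i(t))=P(u,v_j(t))$ identically in $u$ and $t$. By Equation (2), equivalent branches have $\varphi(v_i(t))=\varphi(v_j(t))$.

For each equivalence class $B$, choose a representative branch $v_B$ and put

$$b_B(t)=\sum_{i\in B}\frac{n_i}{q'(v_i(t))}.$$

Let $B_1$ be the class of $v_1$. At $t=s_0+\epsilon$, each nonzero summand equals $1/|q'(v_i)|$. So $b_{B_1}$ is a nonzero algebraic function. For distinct classes $B,B'$, some coefficient of $P(u,v_B)-P(u,v_{B'})$ is also a nonzero algebraic function of $t$. Outside a finite set $\Lambda_1$, no continuation of any of these finitely many functions vanishes.

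Since $\Lambda$ is infinite, $g$ has a pole $\zeta$ with $t=q(\zeta)\notin\Lambda_0\cup\Lambda_1$. Join $v_1(s_0+\epsilon)$ to $\zeta$ by a path avoiding the finite set $q^{-1}(\Sigma)$. Continue all branches, and $\xi_0$, along the image of this path under $q$. This gives a chain $\xi\in W_t$, with $v_1(t)=\zeta$.

As $g_0$ has no poles over $t$, the residue in Equation (A.6) equals

$$\sum_B\operatorname*{Res}_{t'=t}\frac{e^{P(u,v_B(t'))}b_B(t')}{\varphi(v_B(t'))}=\sum_Be^{P(u,v_B(t))}p_B(u),$$

where the $p_B$ are polynomials.

The function $b_{B_1}/\varphi(v_1)$ has a pole at $t$, say of order $\mu\ge1$ with leading Laurent coefficient $\gamma\ne0$. Since $P(u,v_1(t'))=-t'u^m+R(u,v_1(t'))$, the polynomial $p_{B_1}$ has leading term

$$\frac{\gamma(-u^m)^{\mu-1}}{(\mu-1)!}.$$

In particular, $p_{B_1}\ne0$. The polynomials $P(u,v_B(t))$ are distinct and vanish at $u=0$, so their exponentials are linearly independent over $\mathbb C[u]$. The residue is therefore nonzero. This contradicts Equation (A.6) and proves Theorem 1. □

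### Proof of Corollary 1

Let $c_P$ be the copula at the given edge and value $x_D$. Repeated use of Equation (3) shows that $U$ is an analytic function of $x_i$ with positive derivative. Likewise, $V$ is strictly increasing in $x_j$. The derivative of $F(x_i\mid x_j,x_D)$ in $x_i$ is $c_P(U,V)U'$.

Suppose this derivative is DA for two values $V_1,V_2$ such that $P(\cdot,V_1)-P(\cdot,V_2)$ is nonconstant. Taking the logarithm of the ratio shows that $P(U,V_1)-P(U,V_2)$ is DA. Hence $U$ is DA. Dividing by $U'$ and composing with $U^{-1}$ shows that $c_P(\cdot,V_1)$ is DA, contrary to Theorem 1.

All exceptional values $V$ therefore give the same polynomial $P(\cdot,V)$, up to an additive constant. The coefficient of some positive power of $u$ in $P$ is a nonconstant polynomial in $v$. There are thus finitely many such values. □

## APPENDIX B

### Proof of Theorem 2

With $u,v$ as in the statement, define

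$$X(t)=\int_v^1c_P(u,s)\,ds,\qquad Y(t)=\int_u^1c_P(s,v)\,ds.$$

As $t$ varies, every ramp other than $r_l$ is constant at $u$. Hence

$$e^{P(u,s)}=A_0(s)\exp\left(\lambda\min\{t,r_{l^*}(s)\}\right),$$

with $A_0$ continuous and independent of $t$. Equation (2) becomes

$$\psi(u)=\int_0^v\frac{A_0(s)e^{\lambda r_{l^*}(s)}}{\varphi(s)}\,ds+e^{\lambda t}\int_v^1\frac{A_0(s)}{\varphi(s)}\,ds.$$

The second term is $X\psi$. On differentiating the sum in $t$, the boundary terms cancel, so $(\ln\psi)'=\lambda X$. Differentiating the second term alone then gives $X'=\lambda X(1-X)-z$. Similarly, $(\ln\varphi)'=\lambda Y$ and $Y'=\lambda Y(1-Y)-z$.

Along the segment traced by $(u,v)$, the function $z$ is a constant multiple of $e^{\lambda t}/(\psi\varphi)$. With $S=1-X-Y$, this gives

$$z'=\lambda Sz.$$

So $(X,Y,z)$ solves a polynomial differential system and is analytic.

Since $(X-Y)'=\lambda S(X-Y)$, we have $X-Y=\kappa_1z$ for a constant $\kappa_1$. It follows that

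$$S'=2z-\tfrac\lambda2\left(1-S^2-\kappa_1^2z^2\right).$$

Direct differentiation now shows that

$$\kappa_2=\frac{\lambda(S^2-1-\kappa_1^2z^2)}z-4\ln z$$

is constant. Substitution into $(z')^2=\lambda^2S^2z^2$ gives Equation (5). Finally,

$$\lambda X=\frac\lambda2-\frac{z'}{2z}+\frac{\lambda\kappa_1z}2,\qquad\lambda Y=\frac\lambda2-\frac{z'}{2z}-\frac{\lambda\kappa_1z}2,$$

and integration gives Equation (6).

The field generated by $X,Y,z,\psi,\varphi$, viewed as functions of $t$, is finitely generated and closed under differentiation. Each of its elements is therefore DA. □

### Proof of Theorem 3

Write $H=\ln c$ and $\omega=\omega_c(1/N)$. The *increment* of $H$ over a rectangle is the alternating sum of its four corner values, with the upper right corner counted positively. It is at most $2\omega$ in absolute value if one side has length $1/N$.

Let $\lambda_{iN+j}$ be the increment over the cell $[i/N,(i+1)/N]\times[j/N,(j+1)/N]$, and put $P=\sum_l\lambda_lh_l$. Take $(u,v)$ in the cell $(i_0,j_0)$. Terms with $i>i_0$ or $j>j_0$ vanish. The others fall into four groups.

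- The terms with $i<i_0$ and $j<j_0$ sum to the increment over $[0,i_0/N]\times[0,j_0/N]$. This is within $3\omega$ of $H(u,v)-H(u,0)-H(0,v)+H(0,0)$.
- The terms with $i=i_0$ and $j<j_0$ have weights $r_{i_0N+j}(u)\in[0,1]$ that are nonincreasing in $j$. The partial sums of their coefficients are increments over rectangles of width $1/N$. Summation by parts bounds their total by $2\omega$ in absolute value.
- The same bound holds for the terms with $j=j_0$ and $i<i_0$.
- The term $(i_0,j_0)$ is at most $2\omega$ in absolute value.

Hence

$$c_P(u,v)=c(u,v)e^{E(u,v)}\alpha(u)\beta(v),\qquad\|E\|\le\eta:=9\omega\le a/4,$$

for positive continuous functions $\alpha,\beta$.

Let $1+\rho$ be the larger of $\max\alpha/\min\alpha$ and $\max\beta/\min\beta$. Since $c\ge a$ and $c$ has uniform marginals, $\int c(u,v)\beta(v)\,dv$ lies between

$$a\int\beta+(1-a)\min\beta\qquad\text{and}\qquad a\int\beta+(1-a)\max\beta.$$

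The ratio of these bounds is at most $1+(1-a)\rho$. Now use $1/\alpha(u)=\int ce^E\beta\,dv$ and the corresponding identity for $\beta$. They give

$$1+\rho\le e^{2\eta}\left(1+(1-a)\rho\right).$$

Since $\eta\le a/4$ and $a\le1$, we have $e^{2\eta}-1\le3\eta$ and $1-(1-a)e^{2\eta}\ge1-e^{-a/2}\ge a/3$. Therefore $\rho\le9\eta/a$.

The oscillation of $\ln(c_P/c)$ is thus at most $2\eta+2\rho\le20\eta/a$. This function vanishes somewhere, because both densities are continuous and integrate to one. The stated bound follows.

For the final assertions we use Corollary 1 of Ref. 3. It says that, for $f$ continuous and strictly positive, the logarithms of all its bivariate conditional copula densities form a relatively compact subset of $C([0,1]^2)$. They are therefore uniformly bounded and equicontinuous, so our bound tends to zero uniformly over them.

Equation (3), equicontinuity, and induction on the trees then give uniform convergence of the arguments $U,V$ at every edge. Each of the finitely many factors of the vine density converges uniformly and stays bounded. Their product therefore converges uniformly to $f$. □

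## REFERENCES

1. Meeuwissen AMH, Bedford T. Minimally informative distributions with given rank correlation for use in uncertainty analysis. *Journal of Statistical Computation and Simulation*, 1997; 57:143–174.
2. Bedford T, Cooke RM. Vines—A new graphical model for dependent random variables. *Annals of Statistics*, 2002; 30:1031–1068.
3. Bedford T, Daneshkhah A, Wilson KJ. Approximate uncertainty modeling in risk analysis with vine copulas. *Risk Analysis*, 2016; 36:792–815.
4. Mukherjee S. Estimation in exponential families on permutations. *Annals of Statistics*, 2016; 44:853–875. arXiv:1307.0978.
5. Chen Y, Sei T. A proper scoring rule for minimum information copulas. arXiv:2204.03118, 2022.
6. Sei T, Yano K. Minimum information dependence modeling. arXiv:2206.06792, 2022.
7. Kojadinovic I, Martini T. An iterated I-projection procedure for solving the generalized minimum information checkerboard copula problem. arXiv:2509.02829, 2025.
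8. Starr S. Thermodynamic limit for the Mallows model on $S_n$. *Journal of Mathematical Physics*, 2009; 50:095208.
9. Sukeda I, Sei T. Frank copula is minimum information copula under fixed Kendall's τ. Preprint, 2024.
10. Butucea C, Delmas JF, Dutfoy A, Fischer R. Maximum entropy copula with given diagonal section. arXiv:1312.5219, 2013.
11. Hölder O. Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Mathematische Annalen*, 1887; 28:1–13.
12. Adamczewski B, Dreyfus T, Hardouin C. Hypertranscendence and linear difference equations. *Journal of the American Mathematical Society*, 2021; 34:475–503.
13. Écalle J. *Les Fonctions Résurgentes*, Vols. I–III. Orsay: Publications Mathématiques d'Orsay, 1981–1985.
14. Pham F. Vanishing homologies and the n variable saddlepoint method. *Proceedings of Symposia in Pure Mathematics*, 1983; 40(2):319–333.
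15. Borwein J, Lewis A, Nussbaum R. Entropy minimization, DAD problems, and doubly stochastic kernels. *Journal of Functional Analysis*, 1994; 123:264–307.
16. Bedford T, Wilson KJ. On the construction of minimum information bivariate copula families. *Annals of the Institute of Statistical Mathematics*, 2014; 66:703–723.
17. Kolchin ER. *Differential Algebra and Algebraic Groups*. New York: Academic Press, 1973.
18. Rubel LA. A survey of transcendentally transcendental functions. *American Mathematical Monthly*, 1989; 96:777–788.
19. Almkvist G, Zeilberger D. The method of differentiating under the integral sign. *Journal of Symbolic Computation*, 1990; 10:571–591.
20. Boas RP. *Entire Functions*. New York: Academic Press, 1954.
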